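# The Minimum S-Divergence Estimator in Growing Dimension: The Critical Sample Size of the Basu–Lindsay Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the data and the model are smoothed by the same kernel, the bandwidth can be held fixed. Ghosh and Basu (2014) found that the limit law of the resulting minimum $S$-divergence estimator does not involve the tuning parameter $\lambda$. We ask how large the dimension $d$ may be before this fails. For the normal mean and the Gaussian kernel we find an explicit critical sample size $e^{d\kappa^*}$. Above it, the fixed-dimensional expansion is valid. Just below it, the squared error is larger than predicted by a power of $n$ if $\lambda<0$, and smaller by a power of $n$ if $\lambda>0$. For the Hellinger distance, $\kappa^*$ is the Shannon capacity $\frac12\log(1+\sigma^2/h^2)$: the estimator is fully efficient above this rate and has efficiency zero at every smaller rate. We also find the limiting loss in the critical window.

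## 1. Introduction

Density-based minimum divergence methods can combine robustness with full asymptotic efficiency, as Beran (1977) showed for the Hellinger distance. Under continuous models they usually need a kernel density estimate, whose bias becomes troublesome for multivariate data (Tamura and Boos, 1986). Basu and Lindsay (1994) proposed to smooth the model as well, which permits a fixed bandwidth $h$. Ghosh and Basu (2014) applied this idea to the $S$-divergences of Ghosh et al. (2017), a family with parameters $(\alpha,\lambda)$ that contains the Cressie–Read divergences and the density power divergences of Basu et al. (1998). Their minimum $S^*$-divergence estimator (MSDE\*) has, at the model, a limit law free of $\lambda$. See Roy et al. (2026) for a wider class of divergences.

To our knowledge, all these limit theorems keep the dimension fixed. Since a fixed bandwidth gives the rate $n^{-1/2}$ in every fixed dimension, it is natural to ask how many dimensions the approach can really handle. We answer this for the $N_d(\theta,\sigma^2I)$ model. Suppose that $(\log n)/d\to\kappa$, and put $C=\frac12\log(1+\sigma^2/h^2)$. For $\lambda<0$, the known expansion holds down to

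$$\kappa=C-\frac{\alpha\sigma^2}{2(1+\alpha)(\sigma^2+h^2)}$$

and fails just below. For $\lambda>0$ there is a larger critical rate, which depends on $\lambda$, and the failure is in the opposite direction.

The closest earlier work concerns the density estimate rather than the parameter. That $C$ is the threshold for $L_1$-consistency of a fixed-bandwidth estimate is the soft covering phenomenon of Wyner (1975) and Han and Verdú (1993); Yu and Tan (2019) give Rényi versions. Biroli and Mézard (2024) study kernel estimates with $\log n$ proportional to $d$ through the random energy model of Derrida (1981), and we use this viewpoint too.

These results settle neither half of our question. Just above the threshold they give a density error $n^{-\epsilon}$ with small $\epsilon$, while we need accuracy beyond $n^{-1/2}$. At $\alpha=0$, bounding the remainder by the mean chi-square distance $(e^{2dC}-1)/n$ would require $\kappa>4C$. Conversely, an inconsistent density estimate need not harm the estimator: at $\alpha=\lambda=0$ the MSDE\* is always the sample mean.

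Section 2 fixes the set-up. Section 3 collects the basic lemmas and treats $\lambda=0$. Sections 4 and 5 deal with positive and negative $\lambda$. Section 6 covers all subcritical rates when $\alpha=0$, Section 7 describes the critical window, and Section 8 concludes.

## 2. The Minimum $S^*$-Divergence Estimator and its Estimating Equation

With $A=1+\lambda(1-\alpha)$ and $B=\alpha-\lambda(1-\alpha)$, the $S$-divergence is

$$S_{(\alpha,\lambda)}(g,f)=\frac1A\int f^{1+\alpha}-\frac{1+\alpha}{AB}\int f^Bg^A+\frac1B\int g^{1+\alpha}.$$

Let $X_1,\dots,X_n$ be independent $N_d(\theta_0,\sigma^2I)$ vectors, with $\sigma$ known. By equivariance we take $\theta_0=0$ and $\sigma=1$. Write $\phi_v$ for the $N_d(0,vI)$ density and put

$$t=h^2,\qquad s=1+t,\qquad p=1+\alpha=A+B.$$

The smoothed data and model are $g_n^*=n^{-1}\sum_i\phi_t(\cdot-X_i)$ and $f_\theta^*=\phi_s(\cdot-\theta)$. Minimizing their divergence amounts to maximizing

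$$N(\theta)=\int (g_n^*)^A(f_\theta^*)^B.$$

Let $\mu_\theta$ be the probability measure with density $(g_n^*)^A(f_\theta^*)^B/N(\theta)$, and let $m(\theta)$ be its mean. The estimating equation is $\theta=m(\theta)$.

As in Ghosh and Basu (2014), we study roots of this equation. We let $\hat\theta$ be a root nearest to $\theta_0$, so that our lower bounds apply to **every** root. Wherever we prove an upper bound, $\hat\theta$ can be computed without knowing $\theta_0$ (Remark 1).

Put

$$\beta=\frac{\alpha}{1+pt},\qquad v_1=\frac1{1+\beta}=1-\frac{\alpha}{ps},\qquad v_2=\frac1{1+2\beta},\qquad k=\frac{\phi_{v_1}}{\phi_1}.$$

The influence function of the MSDE\* is $(1+\beta)k(y)y$ for every $\lambda$. The fixed-dimensional theory therefore predicts $\hat\theta\approx L_n$, where

$$L_n=\frac{1+\beta}{n}\sum_ik(X_i)X_i,\qquad E|L_n|^2=\frac{d\zeta}{n},\qquad \zeta=\left\{\frac{(1+\beta)^2}{1+2\beta}\right\}^{1+d/2}.$$

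For $d=1$, $\zeta$ is the constant $\zeta_{\alpha,h}$ of Ghosh and Basu (2014). Let

$$\mathcal E_n=\frac{n|\hat\theta|^2}{d\zeta}$$

be the ratio of actual to predicted squared error. We say that *the classical expansion holds* if $|\hat\theta-L_n|=o_P(\sqrt{d\zeta/n})$ and $\mathcal E_n\to1$ in probability.

**Definition 1.** Let $C=\frac12\log(s/t)$ and

$$\Lambda(a)=(a-1)C-\frac12\log\left\{1+\frac{(a-1)(p-a)}{ps}\right\},\qquad \kappa_0=\Lambda'(1)=C-\frac{\alpha}{2ps}.$$

The *critical rate* is $\kappa^*=\kappa_0$ if $\lambda<0$, and $\kappa^*=\Lambda(A)/(A-1)$ if $\lambda>0$.

We also need the functions

$$D(v)=\tfrac12(v-1-\log v),\qquad \chi(v)=-\tfrac12\log\{v(2-v)\},$$

with $\chi(v)=\infty$ for $v\ge2$. Thus $\int\phi_v^2/\phi_1=e^{d\chi(v)}$ and $\zeta=e^{(d+2)\chi(v_1)}$. Unless stated otherwise, we assume the following.

- **(A1)** The constants $h,\alpha,\lambda$ are fixed, with $0\le\alpha<1$, $A>0$ and $B>0$.
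- **(A2)** $d\to\infty$ and $(\log n)/d\to\kappa\in(\kappa_-,\infty)$, where $\kappa_-=D(v_2)$.

Condition (A1) covers the Hellinger distance and the tuning parameters recommended by Ghosh and Basu (2014). The bound $\kappa_-$ vanishes at $\alpha=0$. It always lies below $\kappa_0$, because $t/s<v_2\le1$ gives $\kappa_-\le C-1/(2s)$. The inequality $\log z\ge1-1/z$ at $z=v_1/v_2$ gives $\chi(v_1)\le\kappa_-$. Hence $\zeta/n$ is exponentially small in $d$.

Below, $K$ and $c$ are positive constants not depending on $n$ or $d$, which may change from line to line. Convergence of random quantities is in probability.

## 3. Preliminary Lemmas and the Special Case ($\lambda=0$)

Let $Q$ have density $q=\phi_{s/p}$. We write $E_Q$ for integration over $x\sim Q$ and $E$ for expectation over the sample. Put $\xi=|x|^2/d$ and

$$r(x,y)=\frac{\phi_t(x-y)}{\phi_s(x)},\qquad r_i=r(x,X_i),\qquad R=\frac1n\sum_ir_i,\qquad R'=R-\frac{r_1}n,\qquad \pi_i=\frac{r_i}{nR}.$$

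Then $\mu_0=R^AQ/Z$ and $m(0)=G/Z$, where

$$Z=E_Q[R^A],\qquad G=E_Q[xR^A].$$

Completing the square gives, for $0<a\le p$,

$$q(x)r(x,y)^a=e^{d\Lambda(a)}\,k_a(y)\,\phi_{\tau_a}(x-\gamma_ay),\tag{1}$$

where

$$\gamma_a=\frac{as}{a+pt},\qquad \tau_a=\frac{st}{a+pt},\qquad \beta_a=\frac{a(p-a)}{a+pt},\qquad k_a=\frac{\phi_{1/(1+\beta_a)}}{\phi_1}.$$

In particular $k_1=k$ and $E_Q[xR]=L_n/p$. Also $EE_Q[r_1^a]=e^{d\Lambda(a)}$, so $\Lambda$ is convex and $\kappa^*\ge\kappa_0$.

For $0<b\le1/s$, let $r^{[b]}(x,\cdot)$ be the likelihood ratio of $N_d(bx,(1-b)I)$ to $N_d(0,I)$. As a function of $y$ it is proportional to $r(x,y)^a$, with $a=tb/(1-b)\le1$, and $r^{[1/s]}=r$. At $y=bx+\sqrt{1-b}\,w$ we have

$$\log r^{[b]}=-\frac d2\log(1-b)+\frac{b^2}2|x|^2+b\sqrt{1-b}\;x\cdot w-\frac b2|w|^2.\tag{2}$$

For standard normal $w$, this has variance at most $Kd(1+\xi)$ and mean $d\,I(b,\xi)$, where

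$$I(b,\xi)=\tfrac12\{b^2\xi-b-\log(1-b)\}.$$

The function $I$ increases in both arguments, and $I(1/s,s/p)=\kappa_0$.

Let $P_1$ be the law with density $q(x)r(x,y)\phi_1(y)$. Under $P_1$, the variable $\log r$ is a sum of $d$ i.i.d. Gaussian quadratic polynomials with mean $\kappa_0$.

We use three standard facts. First, if $W_i\ge0$ are i.i.d. with mean one, truncation at $\delta n$ gives

$$E|\bar W-1|\le\sqrt\delta+2E[W_1;W_1>\delta n]\tag{3}$$

(compare Chatterjee and Diaconis, 2018). Second, independent spherically symmetric vectors $Y_i$ satisfy

$$\Big|\sum_i Y_i\Big|^2=\{1+O_P(d^{-1/2})\}\sum_i|Y_i|^2.\tag{4}$$

Indeed, given the lengths, the cross terms have mean zero and total variance at most $2d^{-1}(\sum|Y_i|^2)^2$.

Third, let $\Psi$ be a square integrable vector statistic that is symmetric in the observations and odd under their simultaneous change of sign. Then $E\Psi=0$, and for any function $\Psi'$ of $X_2,\dots,X_n$ the Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) gives

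$$E|\Psi|^2\le nE|\Psi-\Psi'|^2.\tag{5}$$

**Lemma 1.** *(i) $n|L_n|^2/(d\zeta)\to1$. (ii) If $\kappa>\kappa_0$, then $EE_Q|R-1|\le e^{-cd}$ for large $d$.*

**Proof:** Let $W_i$ be $k(X_i)^2|X_i|^2$ divided by its mean. Under the law tilted by $W_1$, the variable $|X_1|^2/v_2$ is chi-square with $d+2$ degrees of freedom. Hence $d^{-1}\log W_1\to D(v_2)<\kappa$ under this law, and (3) and (4) give (i).

For (ii), apply (3) to the $r_i$ at each $x$, with $\delta=e^{-d(\kappa-\kappa_0)/2}$. Integrate over $Q$ and use Chernoff's bound for $\log r$ under $P_1$. □

The next lemma passes from $G$ and $Z$ to the estimator.

**Lemma 2.**

*(i) With probability tending to one, $|\hat\theta|\ge\min\{1,|m(0)|/(Kd)\}$.*

*(ii) Suppose that $d^2|m(0)|\to0$ and $\mathrm{Cov}(\mu_0)-\tau I\to0$ in operator norm, where $B\tau<s$. Then*
$$\hat\theta=(1-B\tau/s)^{-1}m(0)+o_P(|m(0)|).$$

*(iii) Let $F_d$ be nonrandom radial functions with values in $[0,1]$ and $E_QF_d\to z_0>0$. Suppose that $d^2|G|\to0$, and that $E_Q|R^A-F_d|^{1+\delta}\to0$ for some $\delta>0$. Then*
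$$\hat\theta=\frac{p}{Az_0}\,G+o_P(|G|).$$

**Proof:** Put $\Xi=d+\max_i|X_i|^2$. Since $\log n=O(d)$, we have $E\Xi^2\le Kd^2$ and $P(\Xi>Kd)\le e^{-d}$.

Let $|\theta|\le1$. Keeping one term of $g_n^*$ gives $N(\theta)\ge e^{-K\Xi}$, while $g_n^*\le e^{Kd}$. So $\mu_\theta$ has density at most $e^{K\Xi}\phi_{s/B}(x-\theta)$. It follows that $\int e^{c|x|^2}d\mu_\theta\le e^{K\Xi}$, and so

$$\int|x|^j\,d\mu_\theta\le K\Xi^{j/2}\qquad(j\le4).\tag{6}$$

Now $\nabla m=(B/s)\mathrm{Cov}(\mu_\theta)$, and the next derivative is a multiple of the third central moment. On $\{\Xi\le Kd\}$ we therefore have

$$\|\nabla m(\theta)\|\le Kd,\qquad \|\nabla m(\theta)-\nabla m(0)\|\le Kd^{3/2}|\theta|.$$

The first bound proves (i). Under the hypotheses of (ii), the second gives $\nabla m=(B\tau/s)I+o_P(1)$ uniformly on the ball $|\theta|\le d^{-2}$. With probability tending to one, $m$ is then a contraction of this ball into itself. Its fixed point is $\hat\theta$ and has the stated expansion.

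In (iii), Hölder's inequality gives
$$\sup_{|e|=1}E_Q\big[|R^A-F_d|\{1+(e\cdot x)^2\}\big]\to0.$$
Since $F_d$ is radial and bounded, $E_Q[F_d\,xx^T]=\{z_0s/p+o(1)\}I$. Thus $Z\to z_0$, and (ii) applies with $\tau=s/p$. □

**Remark 1.** In cases (ii) and (iii), the sample mean lies in the ball of contraction with probability tending to one. Iterating $\theta\mapsto m(\theta)$ from the sample mean then converges to $\hat\theta$.

When $\alpha>0$, the variance of $L_n$ comes from observations of atypically small length. To describe them, let $\tilde P$ be the law under which $(x,X_1)$ has density proportional to $k(y)q(x)r(x,y)\phi_1(y)$. The vectors $X_2,\dots,X_n$ remain independent standard normal vectors, independent of $(x,X_1)$.

**Lemma 3.** *(i) For any function $\Delta$ of $x$ and the sample,*
$$E\big(E_Q[|x|\,|\Delta|\,r_1]\big)^2\le\zeta\,\tilde E[|x|^2\Delta^2].$$

*(ii) Under $\tilde P$, $x\sim N_d(0,\xi_2I)$ for a constant $\xi_2\le s/p$. There is $\kappa_1\in[I(1/s,\xi_2),\kappa_0]$ such that $r_1/n\to0$ and $R'\to1$ under $\tilde P$ whenever $\kappa>\kappa_1$. If $\alpha>0$, then $\kappa_1<\kappa_0$.*

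**Proof:** Part (i) is the Cauchy–Schwarz inequality, since $E_Qr_1=k(X_1)$ and $Ek(X_1)^2\le\zeta$.

By (1), under both $P_1$ and $\tilde P$ the law of $x$ given $y$ is $N_d(\gamma_1y,\tau_1I)$. Also $y\sim N_d(0,vI)$, with $v=v_1$ and $v=v_2$ respectively. The limits of $\xi$ and $d^{-1}\log r$ are affine in $v$, with positive slopes
$$\gamma_1^2\qquad\text{and}\qquad\frac{s-\alpha^2t}{2(1+pt)^2}.$$
At $v_1$ these limits are $s/p$ and $\kappa_0$. Call their values at $v_2$ respectively $\xi_2$ and $\ell_2$, and take $\kappa_1=\max\{\ell_2,I(1/s,\xi_2)\}$.

The inequalities follow because $v_2\le v_1$, strictly if $\alpha>0$. The convergence of $r_1/n$ is immediate, and that of $R'$ follows from (2) and (3) at fixed $x$. □

**Lemma 4.** *Let $1\le A<p$, and define*
$$\nu=\frac1n\sum_ik_A(X_i)\,N_d(\gamma_AX_i,\tau_AI),\qquad \frac1\tau=\frac Bs+\frac A{A+t}.$$
*The moments of $\nu$ of orders $0,1,2$ differ from those of $N_d(0,\tau I)$ by $O_P(e^{-cd})$ in Euclidean norm.*

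**Proof:** By (1), $E\nu$ is the probability measure with density proportional to $\phi_s^B\,(\phi_t^A*\phi_1)$. This is $N_d(0,\tau I)$. The mean squared errors of the moments are at most $Kd^2Ek_A(X_1)^2/n$. Since $\beta_a$ is strictly decreasing on $[1,p]$, this is at most $Kd^2\zeta/n$. □

**Theorem 1.** *If $\lambda=0$, the classical expansion holds for every $\kappa>\kappa_-$.*

**Proof:** Here $A=1$, $RQ=\nu$, $\tau=s/p$ and $G=L_n/p$. Apply Lemmas 4, 2(ii) and 1(i). □

Thus nothing happens at $\kappa^*$ when $\lambda=0$. The transitions found below are caused by $\lambda$.

## 4. Asymptotic Behaviour for Positive $\lambda$

Here $1<A<p<2$.

**Theorem 2.** *Let $\lambda>0$.*

*(i) If $\kappa>\kappa^*$, the classical expansion holds.*

*(ii) If $\kappa_-<\kappa<\kappa^*$, there is $c>0$ such that $P(\mathcal E_n\le n^{-c})\to1$.*

**Proof:** For $1<a<p$, put $Z_a=n^{1-a}e^{d\Lambda(a)}$. The difference

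$$R^a-\sum_i(r_i/n)^a=\sum_i\frac{r_i}n\big\{R^{a-1}-(r_i/n)^{a-1}\big\}\tag{7}$$

is nonnegative, and its first summand is at most $(r_1/n)(R')^{a-1}$. By independence and Jensen's inequality, (7) has expectation at most one at each $x$. Hence $EE_QR^a\le1+Z_a$.

The function $E\,r(x,X_1)^A$ increases with $|x|$, and $\xi_2\le s/p$. So we also have

$$\tilde E(R')^A\le1+Z_A.\tag{8}$$

Let $\eta(z)=z^A-Az$, so that $G-(A/p)L_n=E_Q[x\eta(R)]$. By the mean value theorem,

$$|\eta(R)-\eta(R')|\le A\,\frac{r_1}n\,|(R')^{A-1}-1|+A(r_1/n)^A.$$

Apply (5), using Lemma 3(i) for the first term and (1) for the second. Since $\beta_A<\beta$, we have $Ek_A(X_1)^2\le e^{-cd}\zeta$, and we obtain

$$E\Big|G-\frac ApL_n\Big|^2\le\frac{K\zeta}{n}\Big(\tilde E\big[|x|^2\{(R')^{A-1}-1\}^2\big]+d\,Z_A^2e^{-cd}\Big).\tag{9}$$

(i) Here $Z_A\to0$. Because $2(A-1)<A$, Lemma 3(ii), (8) and Hölder's inequality show that (9) is $o(d\zeta/n)$.

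For some $a\in(A,p)$ we still have $Z_a\to0$, so $EE_QR^a$ is bounded. With Lemma 1(ii), this gives $E_Q|R^A-1|^{1+\delta}\to0$ for small $\delta$. Lemma 2(iii) with $F_d=1$, together with Lemma 1(i), completes the proof of (i).

(ii) Here $Z_A\ge e^{cd}$. By Hölder's inequality and (8), the $\tilde E$ term in (9) is at most $KdZ_A^{2-2/A}$. Since $E|L_n|^2=d\zeta/n$, it follows that
$$E|G/Z_A|^2\le e^{-cd}\,d\zeta/n.$$

By (1) and (7), the measure $R^AQ/Z_A-\nu$ is nonnegative and has expectation at most $Q/Z_A$. Lemma 4 then gives $Z/Z_A\to1$ and $\mathrm{Cov}(\mu_0)-\tau I\to0$, with $B\tau<s$. Lemma 2(ii) yields $\mathcal E_n=O_P(e^{-cd})$. □

## 5. Asymptotic Behaviour for Negative $\lambda$

Now $0<A<1$. The difficulty is that $R$ is exponentially small at points $x$ poorly covered by the sample, and $z^A$ has an unbounded derivative at zero. The first two lemmas control this region.

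**Lemma 5.** *Fix $\epsilon>0$ and $\bar\xi<\infty$. Suppose that $\xi\le\bar\xi$, $b\le1/s$ and $I(b,\xi)\le\kappa-3\epsilon$. For large $d$, outside an event of probability at most $\exp(-ce^{\epsilon d})$,*

$$\frac1n\sum_{i\ge2}r^{[b]}(x,X_i)\,\mathbf 1\big\{|\log r^{[b]}(x,X_i)-dI(b,\xi)|\le\epsilon d\big\}\ge\frac12.$$

**Proof:** The left side is a sum of independent terms in $[0,e^{-\epsilon d}]$. By (2) and Chebyshev's inequality, its mean tends to one uniformly. Apply Chernoff's lower tail bound. □

Define

$$T(\xi,b)=\inf_{\xi'\ge s/p}\Big\{D(\xi/\xi')-D(p\xi/s)+\tfrac12\chi(b^2\xi'+1-b)\Big\}.$$

**Lemma 6.** *Suppose that $\kappa>\kappa_0$, or that $\kappa=\kappa_0$ and $\alpha>0$. Given $\bar\xi$, there is $\delta>0$ such that*
$$T(\xi,b)\le\tfrac12\chi(v_1)-\delta$$
*whenever $\xi\le\bar\xi$, $b\le1/s$ and $|I(b,\xi)-\kappa|\le\delta$.*

**Proof:** The function $T$ is upper semicontinuous. By compactness, it suffices to prove $T(\xi,b)<\frac12\chi(v_1)$ when $I(b,\xi)=\kappa$. In that case $\xi\ge s/p$ and
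$$b^2\xi+1-b=1+2\kappa+\log(1-b)\ge1+2\kappa_0-2C=v_1.$$

Choose $\xi'=\min(\xi,1/b)\in[s/p,\xi]$. Then $v'=b^2\xi'+1-b$ lies in $[v_1,1]$, so $\chi(v')\le\chi(v_1)$. Also $D(\xi/\xi')\le D(p\xi/s)$, strictly unless $\xi'=s/p$.

If $\xi'=s/p$, exactly one of $\xi$ and $1/b$ equals $s/p$, since equality of both forces $\alpha=0$ and $\kappa=\kappa_0$. So either $\xi/\xi'=1>v'$ or $\xi/\xi'>1=v'$. As $D'(1)=\chi'(1)=0$, a small increase of $\xi'$ strictly lowers the expression in both cases. □

**Lemma 7.** *We have*
$$G=\frac ApL_n+o_P\big(\sqrt{d\zeta/n}\big)$$
*for every $\kappa>\kappa_0$. If $\alpha>0$, this also holds for every $\kappa$ in a neighbourhood of $\kappa_0$.*

**Proof:** Again let $\eta(z)=z^A-Az$, so that $E|\eta(R)|\le2$. Choose $\bar\xi$ so large that the region $\xi>\bar\xi$ contributes $O_P(1/n)$ to $E_Q[x\eta(R)]$. One choice serves all $\kappa$ in a bounded set. It remains to bound

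$$\Psi=E_Q[x\eta(R);\ \xi\le\bar\xi].$$

We use (5), with $R'$ in place of $R$ in $\Psi'$.

In the stated range we may assume that $\kappa>\kappa_1$ and that the conclusion of Lemma 6 holds. For $\kappa$ near $\kappa_0$, apply that lemma at $\kappa_0$ and halve $\delta$. Fix $\epsilon>0$ with $6\epsilon<\delta$ and $4\epsilon<\kappa-\kappa_1$.

Call $x$ *inner* if $I(1/s,\xi)\le\kappa-3\epsilon$, and *outer* otherwise. Divide the outer points with $\xi\le\bar\xi$ into $O(d)$ shells $\{j\le|x|^2<j+1\}$. For each shell, choose $b_j\le1/s$ with $I(b_j,j/d)=\kappa-4\epsilon$. Let $\Omega_x$ be the event on which the inequality of Lemma 5 holds, with $b=1/s$ for inner $x$ and $b=b_j$ on shell $j$.

Since $R^A-(R')^A\le\pi_1R^A\le\pi_1(1+R)$, we always have

$$|\eta(R)-\eta(R')|\le\pi_1+2r_1/n.\tag{10}$$

This is at most $e^{Kd}$ for $\xi\le\bar\xi$. By Minkowski's inequality and Lemma 5, the complements of the events $\Omega_x$ make a doubly exponentially small contribution to (5). We may therefore work on $\Omega_x$.

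For inner $x$ we have $R'\ge1/2$, and hence
$$|\eta(R)-\eta(R')|\le K\Delta\,\frac{r_1}{n},\qquad \Delta=\min\{1,\ |R'-1|+r_1/n\}.$$
Put $\Delta=1$ for outer $x$, which accounts for the last term of (10). By Lemma 3(ii), $\Delta\to0$ under $\tilde P$. By Lemma 3(i), these terms contribute $o(d\zeta/n)$ to (5).

Only the term $\pi_1$ on the outer shells remains. On shell $j$, the event $\Omega_x$ provides an index $i\ge2$ with $r^{[b_j]}(x,X_i)\ge e^{d(\kappa-5\epsilon)}$. With $a=tb_j/(1-b_j)\le1$,

$$\pi_1\le\min(1,r_1/r_i)\le(r_1/r_i)^a\le n^{-1}e^{6\epsilon d}\,r^{[b_j]}(x,X_1).$$

For any $\xi'\ge s/p$, we have on this shell

$$q(x)\le\phi_{\xi'}(x)\exp\Big[d\Big\{D\Big(\frac{j}{d\xi'}\Big)-D\Big(\frac{pj}{ds}\Big)\Big\}\Big].$$

Moreover $\int\phi_{\xi'}(x)r^{[b]}(x,y)\,dx=\phi_{v'}(y)/\phi_1(y)$, where $v'=b^2\xi'+1-b$. Consequently

$$\big\|E_Q[r^{[b_j]}(x,X_1);\ \text{shell }j]\big\|_{L^2}\le e^{dT(j/d,\,b_j)}\le e^{-\delta d}\sqrt\zeta.$$

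Summing over the shells, the contribution to (5) is at most $Kd^3e^{-2(\delta-6\epsilon)d}\zeta/n=o(d\zeta/n)$. □

**Theorem 3.** *Let $\lambda<0$.*

*(i) If $\kappa>\kappa^*$, the classical expansion holds.*

*(ii) If $\alpha>0$, there is $\kappa'<\kappa^*$ such that, for each $\kappa\in(\kappa',\kappa^*)$, $P(\mathcal E_n\ge n^c)\to1$ for some $c>0$.*

**Proof:** Since $|R^A-1|^{1/A}\le|R-1|$, part (i) follows from Lemmas 1, 7 and 2(iii).

For (ii), subadditivity and Jensen's inequality give, for $A\le a<1$,

$$EZ\le(EE_QR^a)^{A/a}\le\big\{n^{1-a}e^{d\Lambda(a)}\big\}^{A/a}.$$

As $\Lambda(1)=0$ and $\Lambda'(1)>\kappa$, this is exponentially small when $a$ is close to one. Meanwhile $n|G|^2/(d\zeta)\to A^2/p^2$ by Lemmas 7 and 1(i). Now apply Lemma 2(i), recalling that $\zeta/n$ is exponentially small. □

## 6. The Power Divergences: Special Case ($\alpha=0$)

Let $\alpha=0$ and $-1<\lambda<0$. Then $A+B=1$, $L_n$ is the sample mean $\bar X$, $\zeta=1$ and $\kappa^*=C$. We show that efficiency is lost at *every* rate below $C$. The reason is that the estimator then depends mainly on an exponentially small fraction of the sample.

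Let $\Gamma$ be the random law of $(x,y)$ under which $x\sim\mu_0$ and, given $x$, $y=X_i$ with probability $\pi_i$. Let $\Sigma$ be the $2\times2$ matrix with diagonal entries $\xi=|x|^2/d$ and $v=|y|^2/d$, and off-diagonal entry $\varsigma=x\cdot y/d$. The next lemma uses the counting method of the random energy model.

**Lemma 8.** *Let $0<\kappa<C$. There is a matrix $\Sigma^*$, with $v^*<1$ and $\xi^*<s/B$, having the following property. For every neighbourhood $\mathcal U$ of $\Sigma^*$ there is $c>0$ such that, for large $d$, $\Gamma(\Sigma\notin\mathcal U)\le e^{-cd}$ with probability at least $1-e^{-cd}$.*

**Proof:** Write $\varrho=\varsigma/\sqrt{\xi v}$ and $u=\kappa-D(v)+\frac12\log(1-\varrho^2)$. For $A\le\ell\le1$, define

$$H_\ell(\Sigma)=\frac12\log(2\pi e\xi)-\frac{B\xi}{2s}-\frac A{2t}(\xi-2\varsigma+v)+\ell u,\qquad H=\min(H_A,H_1).$$

Call $\Sigma$ *feasible* if $D(v)\le\kappa$.

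*Step 1: the maximum of $H$ over feasible matrices.* Each $H_\ell$ is an affine function plus $\frac{1-\ell}2\log\xi+\frac\ell2\log\det\Sigma$, so it is strictly concave. Its unconstrained maximizer $\Sigma_\ell$ is given by

$$b=\frac A{A+\ell t},\qquad \frac1\xi=\frac Bs+\ell b,\qquad \varsigma=b\xi,\qquad v=1-b(1-b\xi).$$

Thus $\xi<s/B$. At $\ell=A$ we get $u=\kappa-C<0$. For $\ell>A$ we have $b<1/s$, so $1/\xi>(B+\ell)b>b$ and $v<1$.

If $u(\Sigma_\ell)=0$ for some $\ell\in(A,1]$, take $\Sigma^*=\Sigma_\ell$, which is feasible. Otherwise $u(\Sigma_1)<0$ by continuity. We then take $\ell=1$ and let $\Sigma^*$ maximize $H_1$ over feasible matrices.

If this last maximizer differs from $\Sigma_1$, concavity gives $D(v^*)=\kappa$ and $v^*<1$. Maximizing at fixed $v^*$ gives $\varsigma^*=\gamma_Av^*$ and $\xi^*=\gamma_A^2v^*+\tau_A$. Hence $u(\Sigma^*)<0$ and
$$B\xi^*/s=1-\gamma_A(1-\beta_Av^*)<1.$$

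In all cases $\varsigma^*>0$, $u(\Sigma^*)\le0$, and $H\le H_\ell$ with equality at $\Sigma^*$. So $\Sigma^*$ is the unique feasible maximizer of $H$.

*Step 2: an upper bound away from $\Sigma^*$.* With $e_i=e^{-|x-X_i|^2/(2t)}$, the measure $\Gamma$ is proportional to the weight

$$\pi_i\Big(\sum_je_j\Big)^Ae^{-B|x|^2/(2s)}\,dx.$$

Outside an event of exponentially small probability, every observation has $D(|X_i|^2/d)\le\kappa+\epsilon$. Since $\sum_je_j\le n$, the regions where $\xi$ is very small or very large have weight below any prescribed exponential. Cover the remaining range of $\Sigma$ by finitely many small cells.

For a given cell, let $n(x)$ count the indices $i$ with $\Sigma(x,X_i)$ in it. Apply Chernoff's bound to the components of $X_i$ along and orthogonal to $x$. This gives $En(x)\le\exp\{d\sup u+o(d)\}$, the supremum being over the cell. Furthermore,

$$\sum_{i\in\text{cell}}\pi_i\Big(\sum_je_j\Big)^A\le\Big(\sum_{i\in\text{cell}}e_i\Big)^A,\qquad E\,n(x)^A\le\min\{En(x),(En(x))^A\}.$$

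The ball $|x|^2\le\xi d$ has volume $(2\pi e\xi)^{d/2}e^{o(d)}$. Hence, for small enough cells, the expected weight of each is at most $\exp\{d(\sup H+\epsilon)\}$.

Take $\epsilon$ and the cells small. By Step 1, compactness and Markov's inequality, the weight outside $\mathcal U$ is at most $\exp\{d(H(\Sigma^*)-c)\}$, except with exponentially small probability.

*Step 3: a lower bound for the total weight.* The matrix $\Sigma^*$ is a limit of matrices with $D(v)<\kappa$, $\varrho>0$ and $u<0$. Fix one of these, and a small $\epsilon>0$. Except with exponentially small probability, there are
$$n'=\lfloor e^{d(\kappa-D(v)-\epsilon)}\rfloor$$
observations with $|X_i|^2/d$ within $\epsilon$ of $v$. Their directions are independent and uniform.

Around each direction take the spherical cap on which the cosine is at least $\varrho$. It has normalized measure $\vartheta=(1-\varrho^2)^{d/2}e^{o(d)}$, and $n'\vartheta$ is exponentially small. The union of the caps has measure at most $n'\vartheta$ and expected measure at least $n'\vartheta(1-n'\vartheta)$. Its measure therefore exceeds $n'\vartheta/2$ with probability at least $1-2n'\vartheta$.

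Integrate over those $x$ with direction in this union and $|x|^2/d$ within $\epsilon$ of $\xi$, keeping one term $e_i$. The total weight is at least $\exp\{d(H(\Sigma)-K\epsilon)\}$. Taking $\Sigma$ close to $\Sigma^*$ and $\epsilon$ small, and comparing with Step 2, proves the lemma. □

**Theorem 4.** *Let $\alpha=0$, $-1<\lambda<0$ and $0<\kappa<C$. Then $P(\mathcal E_n\ge n^c)\to1$ for some $c>0$.*

**Proof:** We use an argument of Cramér–Rao type in which only the influential observations are shifted. Fix $v'\in(v^*,1)$. Choose a smooth compactly supported $\varphi:\mathbb R\to[0,1]$ that equals one near $v^*$ and vanishes on $[v',\infty)$. Put $\varphi_i=\varphi(|X_i|^2/d)$, and regard $m=m(0)$ as a function of the sample. Differentiation gives

$$M:=\sum_i\varphi_i\frac{\partial m}{\partial X_i}=\frac At\int(x-m)(x-y)^T\varphi(|y|^2/d)\,d\Gamma.$$

The logarithmic gradient of the density of $\mu_0$ is $-(A/t)(x-\sum_i\pi_iX_i)-(B/s)x$. Integration by parts therefore gives

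$$\frac At\int(x-m)(x-y)^Td\Gamma=I-\frac Bs\mathrm{Cov}(\mu_0).$$

By Lemma 8, (6) and the Cauchy–Schwarz inequality, outside an event of probability $e^{-cd}$ the two matrices differ by $o(1)$ in trace norm. Since $B\xi^*<s$, we may also arrange that outside this event

$$\operatorname{tr}M\ge cd,\qquad m^TMm\le2|m|^2.\tag{11}$$

By (6), the trace norm of $M$ is always at most $K\Xi$.

Let $S=\sum_i(\varphi_iX_i-\nabla_{X_i}\varphi_i)$. Its summands are independent and centred, have length at most $K\sqrt d$, and vanish unless $|X_i|^2\le v'd$. Hence
$$E|S|^2\le Kdn\,e^{-dD(v')}.$$

Take a smooth nonincreasing $\psi$ that equals one on $[0,1]$ and zero on $[2,\infty)$. Put $\delta=n^{-1/2}e^{dD(v')/4}$. With $\psi$ and $\psi'$ evaluated at $|m|^2/\delta^2$, Gaussian integration by parts yields

$$E\big[\psi\operatorname{tr}M+2\delta^{-2}\psi'\,m^TMm\big]=E[\psi\,m\cdot S]\le\sqrt2\,\delta\,(E|S|^2)^{1/2}\to0.$$

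The exceptional event contributes $o(1)$ to the left side. Elsewhere, (11) bounds the integrand below by $cd\,\mathbf 1\{|m|\le\delta\}-K$. Thus $P(|m|\le\delta)\to0$, and Lemma 2(i) finishes the proof. □

**Corollary 1.** *Let $\alpha=0$ and $-1<\lambda<0$, and let $\check\theta$ be a global minimizer of the divergence.*

*(i) If $\kappa>C$, then $|\check\theta-\bar X|=o_P(\sqrt{d/n})$.*

*(ii) If $0<\kappa<C$, then for some $c>0$, $|\check\theta|^2\ge n^c\,d/n$ with probability tending to one.*

*(iii) If (A2) is replaced by $d\to\infty$ and $\log n=o(d)$, then $|\check\theta|^2/d\to1$. The estimator is then no better than a single observation.*

**Proof:** By Hölder's inequality,
$$\sup_\theta\big|N(\theta)-e^{-AB|\theta|^2/(2s)}\big|\le(E_Q|R-1|)^A.$$
If $\kappa>C$, Lemma 1(ii) therefore places $\check\theta$ in the ball of radius $d^{-2}$, where $\hat\theta$ is the only root. So (i) follows from Theorem 3. Part (ii) follows from Theorem 4.

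For (iii), subadditivity gives $N(\theta)\le c_n\sum_ie^{-\beta_A|X_i-\theta|^2/2}$ for a constant $c_n$ that also satisfies $N(X_1)\ge c_n$. Hence
$$\min_i|X_i-\check\theta|^2\le\frac{2\log n}{\beta_A}=o(d).$$
Finally, $|X_i|^2/d\to1$ uniformly in $i$. □

## 7. Efficiency in the Critical Window

For $\lambda<0$, the transition takes place when $\log n-d\kappa_0$ is of order $\sqrt d$. Put

$$\sigma_0^2=\Lambda''(1)=\frac1{ps}+\frac{\alpha^2}{2p^2s^2},\qquad \rho=\frac1{\sqrt2\,ps\,\sigma_0},\qquad F(u)=\Phi\Big(\frac{z-\rho u}{\sqrt{1-\rho^2}}\Big),$$

where $\Phi$ is the standard normal distribution function and $z\in\mathbb R$.

**Theorem 5.** *Let $\lambda<0$ and $\log n=d\kappa_0+\{z+o(1)\}\sigma_0\sqrt d$. Let $U$ be standard normal.*

*(i) If $\alpha>0$, then $\mathcal E_n\to\{EF(U)^A\}^{-2}$.*

*(ii) If $\alpha=0$ and $\lambda\ge-1/2$, then*
$$\mathcal E_n\to\frac{E\,\omega(V)^2}{\{E\,\omega(V)\}^2},\qquad \omega(V)=E\big[F(U)^{\lambda}\,\mathbf 1\{J\le z\}\mid V\big].$$
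*Here $(U,V,J)$ is jointly normal with standard margins, $\mathrm{Corr}(U,V)=1/s$ and $\mathrm{Corr}(U,J)=\mathrm{Corr}(V,J)=\rho$.*

*Both limits are finite and greater than one.*

**Proof:** Put
$$U_d=\frac{p|x|^2/s-d}{\sqrt{2d}},\qquad J_d=\frac{\log r-d\kappa_0}{\sigma_0\sqrt d}.$$
By (2), under $P_1$ the conditional law of $J_d$ given $x$ is asymptotically $N(\rho U_d,1-\rho^2)$, uniformly for bounded $U_d$.

Split the terms $r_i/n$ of $R$ at the levels $1/d$ and $d$. The small terms have total mean $F(U_d)+o(1)$ and variance at most $1/d$. The middle terms have total mean $o(1)$, since $\log d=o(\sqrt d)$. A large term occurs with probability at most $1/d$. Thus

$$R-F(U_d)\to0\tag{12}$$

in probability, with $x\sim Q$ independent of the sample. This is the critical behaviour known for the random energy model (Bovier et al., 2002).

Since $EE_QR=1$, it follows that $EE_Q|R^A-F(U_d)^A|^{1+\delta}\to0$ whenever $A(1+\delta)<1$. Once $d^2|G|\to0$ is known, Lemma 2(iii) applies with $z_0=EF(U)^A<1$. Lemmas 7 and 1(i) then give (i).

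In (ii) we have $A=1+\lambda\ge1/2$, and $(x,X_1)$ has law $P_1$ under $\tilde P$. Fix $u_0>0$ and define

$$\psi(x,y)=F(U_d)^{A-1}\,\mathbf 1\{r\le n,\ |U_d|\le u_0\},\qquad Y_i=E_Q[x\,r_i\,\psi(x,X_i)].$$

By (5) and Lemma 3(i),

$$nE|G-A\bar Y|^2\le\tilde E[|x|^2\Delta^2],\qquad \Delta=\frac{R^A-(R')^A}{r_1/n}-A\psi(x,X_1).$$

The quotient in $\Delta$ lies in $[0,R^{A-1}]$. Under $\tilde P$ we have $|\log(r_1/n)|\to\infty$, and $R'-F(U_d)\to0$ by (12). Hence $\Delta\,\mathbf 1\{|U_d|\le u_0\}\to0$.

For any event $\Omega$ determined by $(x,R)$, exchangeability gives

$$\tilde E[|x|^2R^{2A-2};\Omega]=EE_Q[|x|^2R^{2A-1};\Omega].$$

Note that $0\le2A-1<1$. Taking $\Omega=\{R<\epsilon\}$ and using (12) shows that $|x|^2\Delta^2/d$ is asymptotically uniformly integrable. Taking $\Omega=\{|U_d|>u_0\}$ and using $ER^{2A-1}\le1$ then gives

$$\limsup\frac ndE|G-A\bar Y|^2\le s\,P(|U|>u_0).\tag{13}$$

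By rotation invariance, $Y_i=\omega_d(X_i)X_i$, where
$$\omega_d(y)=E_{P_1}\big[\psi\,(x\cdot y)/|y|^2\ \big|\ y\big]$$
is radial. Moreover $|Y_i|\le K(|X_i|+\sqrt d)$.

Given $y$, we have $x=y+\sqrt t\,w$ with $w$ standard normal, and $(U_d,J_d)$ is affine in $(y\cdot w,|w|^2)$. Put $V_d=(|y|^2-d)/\sqrt{2d}$. The central limit theorem gives $\omega_d(y)-\omega_{u_0}(V_d)\to0$, uniformly for bounded $V_d$. Here $\omega_{u_0}$ is defined like $\omega$, with the additional factor $\mathbf 1\{|U|\le u_0\}$.

By (4) and the law of large numbers, $n|\bar Y|^2/d\to E\omega_{u_0}(V)^2$. Letting $u_0\to\infty$ and using (13), we obtain $n|G|^2/d\to A^2E\omega(V)^2$. This is finite because $E\omega(V)^2\le EF(U)^{2A-1}\le1$. Since $E\omega(V)=z_0$, Lemma 2(iii) gives the stated limit.

Finally, let $g(U)$ be the conditional density of $J$ at $z$ given $U$. Gaussian integration by parts gives
$$E[V\omega(V)]=-\rho\,(1-B/s)\,E[F(U)^{A-1}g(U)]<0.$$
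So $\omega$ is not constant, and the limit exceeds one. □

## 8. Concluding Remarks

Smoothing the model makes the bandwidth irrelevant to the efficiency of the minimum Hellinger distance estimator only up to a logarithmic dimension. In the regime studied here, the boundary of full efficiency is

$$h^2=\frac{\sigma^2}{n^{2/d}-1}.$$

For $h=\sigma/2$, the critical sample size is $5^{d/2}$. By this asymptotic formula, a million observations support about seventeen dimensions.

When $\alpha>0$ and $\kappa$ is slightly below $\kappa_0$, Theorems 1–3 separate estimators that have identical limit laws in every fixed dimension. Negative $\lambda$ is worse than $\lambda=0$ by a power of $n$, and positive $\lambda$ is better by a power of $n$. This comparison concerns uncontaminated data and does not by itself recommend positive $\lambda$.

Some cases remain open. For $\alpha>0$ and $\lambda<0$ we have located the first failure of the classical expansion, but have not described the error far below it. We have also not treated the critical window for $\lambda>0$, or for $\alpha=0$ with $\lambda<-1/2$. The range $B\le0$ and the case of unknown covariance are left open as well.
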